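# What Does Reward Alignment Certify? Threshold, Rates, and the Exact Price of Reward Decomposition in GRPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement fine-tuning with several verifiable rewards often normalizes each component separately before adding them. Adams et al. (2026) proposed a covariance statistic, *reward component alignment*, to explain when this decomposition is harmless. Yet alignment describes the responses a policy generates, while sub-optimality concerns responses it may have abandoned. We ask what the alignment of the trained policy certifies about its distance from the best composite reward. We work with tabular policies and a vanishing KL penalty, and rescale alignment to $\kappa\in[0,1]$. First, $\kappa=1/2$ is a sharp threshold. Above it, the worst-case gap is bounded away from $1$ uniformly in the group size $G$. Below it, the gap is $1-\Theta(G^{-1/4})$, and with no alignment requirement it is $1-(3+o(1))(4G)^{-1/3}$ (**Theorem 1**). Second, a non-deterministic limit of decomposed training has alignment at most $0.9$. For $G=2$ the sharp bound is $1/2$ (**Theorem 2**). Third, above these levels we compute the worst-case gap exactly for every weight vector. It is a staircase that does not depend on $G$, with envelope $1-\kappa$ (**Theorem 3**). As a consequence, per-component rank advantages have worst-case gap exactly $\min(1/2,1-\kappa)$ at every group size.

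## 1 Introduction

Agentic models are commonly fine-tuned on a weighted sum of programmatic checks, such as format, accuracy and tool validity. Group Relative Policy Optimization (GRPO; Shao et al., 2024) standardizes this sum within a group of $G$ responses. *Decomposed* GRPO standardizes each component first and then adds the results. This is the central step of MO-GRPO (Ichihara et al., 2025) and GDPO (Liu et al., 2026).

Adams et al. (2026) introduced an alignment coefficient $\alpha$ to predict when the two procedures agree. They state an $O(1/G)$ bound on the difference in a clipped surrogate objective, and from experiments they suggest that decomposition is near-optimal for $\alpha>0.3$. Their bound does not contain $\alpha$. Moreover, the reward term of the surrogate is zero on-policy, because advantages sum to zero within a group. The effect of alignment on the reward actually earned is therefore unresolved.

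We treat alignment as a possible *certificate*, read off the trained policy alone. **(Q1)** How much alignment gives a reward guarantee at every group size? **(Q2)** How aligned can the components remain when training ends at a mixture of responses? **(Q3)** When alignment is high, exactly how much reward can be lost?

Our contributions are:

- We locate a **sharp alignment threshold** and determine the rates below it (Theorem 1). Below the threshold, large groups drive the worst-case loss toward the entire reward range.
- We bound the **critical alignment** of mixed equilibria, uniformly in the group size and the number of components (Theorem 2). For $G=2$ this is a sharp variance inequality for random variables whose ranks have a constant sum.
- We compute the **exact price of decomposition** above the critical alignment (Theorem 3). This gives the precise alignment level that guarantees zero loss, and the complete price curve for rank advantages.

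## 2 Related Work

**Multi-Reward Normalization.** Ichihara et al. (2025) prove affine invariance of the decomposed advantage and compute its correlation with each reward as $G\to\infty$. Olaleye et al. (2026) describe the effective reward weights when normalization statistics are held fixed. Hu et al. (2026) and Bai et al. (2026) propose correlation-based and quantile-based normalizations. Lu and Jiang (2026) give a local covariance law for interference between objectives, and Li et al. (2026) study drift caused by the aggregation rule. To our knowledge, no earlier result bounds the global reward gap of decomposed training in terms of alignment.

**Stationary Policies of GRPO.** We use the fixed-point description of Vojnovic and Yun (2025), who treat one scalar reward and observe that $G=2$ reduces to pairwise comparison. Gao et al. (2026) analyze GRPO as a zero-sum game when rewards depend on the group.

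**Voting and Distortion.** For $G=2$, our equilibria are the maximal lotteries of Fishburn (1984), with reward components as voters. Maura-Rivero et al. (2025) connect maximal lotteries to preference fine-tuning, and Gölz et al. (2025) study its utilitarian distortion. Our unconditional bound of $1/2$ for $G=2$ is an elementary consequence of this viewpoint. The exponent $1/3$ in Theorem 1 has an analogue in the price of fairness (Bertsimas et al., 2012).

**Negative Dependence.** Random vectors with a constant sum are called joint mixes (Wang and Wang, 2016), and Koike et al. (2024) compare them with other notions of negative dependence. In Theorem 2 only monotone transforms of the variables have a constant sum. Its proof borrows two standard devices from spectral theory: passing to an extremal eigenfunction, and the signed-square test function of Cheeger's inequality.

## 3 Theoretical Framework

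### 3.1 Preliminaries and Notation

An *instance* consists of a response set $\mathcal O$, a reference policy $\pi_{\rm ref}$, components $R_1,\dots,R_K$ with $K\ge2$, and positive weights $w_k$ summing to $1$. Write $S=\sum_kw_kR_k$, $w(T)=\sum_{k\in T}w_k$ and $w_{\min}=\min_kw_k$. Let $o^*$ maximize $S$, and define
$$\operatorname{Gap}(\pi)=S(o^*)-\mathbb E_\pi S .$$

For $\mathbf x\in\mathbb R^G$, let $P\mathbf x=\mathbf x-\bar x\mathbf 1$ and $u(\mathbf x)=P\mathbf x/|P\mathbf x|$, where $|\cdot|$ is the Euclidean norm and $0/0=0$. The group z-scores are $\sqrt G\,u(\mathbf x)$. For a function $X$ on $\mathcal O$, write $\mathbf X=(X(o_1),\dots,X(o_G))$.

**Decomposed GRPO.** With $o_1=o$ fixed and $o_2,\dots,o_G$ drawn independently from $\pi$, the expected advantages are
$$a_X^\pi(o)=\sqrt G\;\mathbb E\,u_1(\mathbf X),\qquad A^\pi=\sum_kw_k\,a^\pi_{R_k}.$$
Both have mean zero under $\pi$. Clipping is inactive on-policy. With KL coefficient $\beta>0$, the expected tabular softmax update therefore vanishes exactly when
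$$\pi\propto\pi_{\rm ref}\,e^{A^\pi/\beta},\quad\text{equivalently}\quad A^\pi=\beta\Big(\log\frac{\pi}{\pi_{\rm ref}}-D_{\rm KL}(\pi\|\pi_{\rm ref})\Big).\tag{1}$$
We call such a policy *$\beta$-stationary*. One exists by Brouwer's theorem.

**Definition 1 (Equilibrium).** A policy $\pi$ is an *equilibrium* if $A^\pi\le0$ on $\mathcal O$, which forces $A^\pi=0$ on its support. It is *mixed* if it is not a point mass. It is *strict* if $A^\pi<0$ off its support.

Limits of stationary policies as $\beta\to0$ are equilibria (Lemma 1). Joint GRPO replaces $A^\pi$ by $a_S^\pi$, and $a_S^\pi(o^*)>0$ unless $\operatorname{Gap}(\pi)=0$. Joint training thus has zero gap in this limit, so Gap measures the reward lost by decomposing.

### 3.2 Alignment and the Price of Decomposition

**Definition 2 (Normalized Alignment).**
$$\kappa(\pi)=\frac{\operatorname{Var}_\pi S}{\sum_kw_k\operatorname{Var}_\pi R_k}\in[0,1].$$

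Adams et al. use $\alpha=\sum_{k<l}w_kw_l\operatorname{Cov}(R_k,R_l)/\operatorname{Var}S$. For one prompt and equal weights, expanding $\operatorname{Var}S$ gives
$$\alpha=\frac12-\frac1{2K\kappa}.\tag{2}$$
In particular $\alpha\le\frac12-\frac1{2K}$. The quantity $2K\alpha/(K-1)$ is the coefficient of Cronbach (1951).

**Definition 3 (Price of Decomposition).** Let $\kappa_0\in[0,1)$. Consider a fixed instance with weights $w$, a sequence $\beta_n\to0$, and $\beta_n$-stationary policies $\pi_n$ with $\liminf_n\kappa(\pi_n)>\kappa_0$. The *price* $\Gamma_{G,w}(\kappa_0)$ is the supremum of $\limsup_n\operatorname{Gap}(\pi_n)$ over all such choices. We set $\Gamma_G=\sup_{K,w}\Gamma_{G,w}$.

## 4 Main Results

Complete proofs appear in Appendix A.

### 4.1 Assumptions

The following hold throughout.

**Assumption 1 (Tabular Policies).** There is one prompt, $2\le|\mathcal O|<\infty$, and $\pi_{\rm ref}$ has full support. Responses with identical reward vectors have been merged.

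**Assumption 2 (Bounded Components, Exact Normalization).** Each $R_k$ takes values in $[0,1]$, the group size is $G\ge2$, and no constant is added to the group standard deviation.

### 4.2 The Alignment Threshold

**Theorem 1 (Threshold and Rates).**

**(a)** *Every $\beta$-stationary policy satisfies*
$$\operatorname{Gap}(\pi)\le1-\frac12\Big(\kappa(\pi)-\frac12\Big)+\beta\left(\frac{\log(1/\pi_{\rm ref}(o^*))}{2\sqrt{G-1}}+\frac14\sqrt{\operatorname{Var}_\pi\log\frac\pi{\pi_{\rm ref}}}\right).$$
*Hence $\Gamma_G(\kappa_0)\le1-\frac12(\kappa_0-\frac12)$ for every $G$.*

**(b)** *For fixed $\kappa_0\in(0,\frac12)$, we have $\Gamma_G(\kappa_0)=1-\Theta(G^{-1/4})$ as $G\to\infty$.*

**(c)** *$\Gamma_G(0)=1-(3+o(1))(4G)^{-1/3}$. The same holds if the alignment requirement is dropped.*

*Proof Sketch.* If the gap is near $1$, then $o^*$ is far better than the policy on almost all components. The few dissenting components can suppress it only if the others have variance much larger than $1/G$. In that regime, group z-scores approximate population z-scores. These cancel at equilibrium, which forces $\kappa\le\frac12+o(1)$. The matching instances use one nearly constant component of small weight, which gives $o^*$ a z-score of order $-\sqrt G$.

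**Remark 1 (No Universal Threshold in $\alpha$).** The weights in these instances can be taken rational. Duplicating components then gives equal weights and arbitrarily large $K$, without changing $\kappa$ or the gap. By (2), for every $\alpha_0<1/2$ there are instances and group sizes with $\alpha>\alpha_0$ and gap arbitrarily close to $1$. In particular, the gap in composite reward admits no $O(1/G)$ bound.

### 4.3 Critical Alignment of Mixed Equilibria

Let $\kappa_G^*$ be the supremum of $\kappa(\pi)$ over the mixed equilibria of all instances.

**Theorem 2 (Critical Alignment).** *We have $\kappa_2^*=\frac12$, and $\frac12<\kappa_G^*\le0.9$ for every $G\ge3$. Moreover, $\limsup_{G\to\infty}\kappa_G^*\le(1+\sqrt5)/4<0.81$.*

*Proof Sketch.* For $G=2$, choose the function best approximated by increasing functions of the components. It solves a nonlinear eigenvalue equation, and comparing mean absolute differences bounds the eigenvalue by $1/2$. For larger $G$, equilibrium cancels all tests that act on each response separately. We approximate the variance-weighted group test by such a test.

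**Remark 2 (A Rank Inequality).** For $G=2$ and equal weights, the theorem concerns any finitely supported random variables $X_1,\dots,X_K$. If their mid-distribution ranks have a constant sum, then
$$\operatorname{Var}\Big(\sum_kX_k\Big)\le\frac K2\sum_k\operatorname{Var}X_k.$$

### 4.4 The Exact Price of Decomposition

**Theorem 3 (Exact Price).**

**(a)** *If $\min(\kappa_G^*,\,1-w_{\min})\le\kappa_0<1$, then*
$$\Gamma_{G,w}(\kappa_0)=1-\min\{w(T):T\subseteq\{1,\dots,K\},\ w(T)>\kappa_0\}.$$

**(b)** *$\Gamma_G(\kappa_0)=1-\kappa_0$ for $\kappa_0\ge\kappa_G^*$, whereas $\Gamma_G(\kappa_0)\ge\frac12$ for $\kappa_0<\kappa_G^*$. The price therefore jumps at $\kappa_G^*$ for every $G\ge3$.*

**(c)** *$\Gamma_2(\kappa_0)=\min(\frac12,1-\kappa_0)$ for all $\kappa_0\in[0,1)$.*

*Proof Sketch.* High alignment forces the policy to concentrate on one response $b$. Every other response is suppressed exponentially in its margin of defeat against $b$ in a weighted vote of the components. The remaining covariance is thus carried by the strongest challengers. Alignment above $\kappa_0$ shows that one of them loses on components of total weight above $\kappa_0$. All other responses lose by at least the same margin, which limits what any of them could gain.

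**Corollary 1 (Lossless Decomposition).** *For equal weights and any $G$, the price is zero if and only if $\kappa_0\ge1-1/K$. In terms of $\alpha$, the threshold is $\frac12-\frac1{2(K-1)}$.*

**Corollary 2 (Rank Advantages).** *Replace each component's z-score by*
$$\frac1{G-1}\sum_{j\ne i}\operatorname{sgn}\big(R_k(o_i)-R_k(o_j)\big).$$
*At every group size, the resulting price is $\min(\frac12,1-\kappa_0)$. This never exceeds $\Gamma_G(\kappa_0)$.*

## 5 Worked Examples

These are calculations with equal weights and $\beta\to0$. We ran no experiments.

| $K$ | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| $\alpha$ at $\kappa=1/2$ | $0$ | $1/6$ | $1/4$ | $2/5$ |
| Zero gap guaranteed above | $0$ | $1/4$ | $1/3$ | $4/9$ |
| Largest possible $\alpha$ | $1/4$ | $1/3$ | $3/8$ | $9/20$ |

**Positive Alignment with a Persistent Gap.** Take the reward vectors $b=(1,1,0)$, $b'=(0,0,0.1)$ and $o^*=(0.9,0.9,1)$, with $\pi_{\rm ref}(b')=9\pi_{\rm ref}(o^*)$. Both challengers lose to $b$ by two components to one. By Lemma 2 and (9), for every $G$ there are stationary policies with $\alpha\to0.211\ldots$ and gap tending to $4/15$.

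**Training Can Erase Alignment.** Take the (format, accuracy) vectors $(1,1)$, $(1,0)$ and $(0,0)$. If the reference policy rarely produces $(1,0)$, its $\alpha$ is close to the maximum $1/4$. The only equilibrium is the point mass at $(1,1)$, whose strongest challenger is $(1,0)$. By (9), $\alpha\to0$, although the gap also tends to zero. Low alignment therefore does not imply a loss.

## 6 Discussion and Broader Impact

**Practical Guidelines.** (1) Interpret $\alpha$ relative to $K$, or report $\kappa$. (2) Do not rely on larger groups to remove the bias of per-component normalization. (3) If the composite reward is the target but scale invariance is required, ranks have a worst case at least as good as z-scores at every alignment level.

**Limitations.** For $G\ge3$ we do not determine $\kappa_G^*$, the exact price below it, or the large-$G$ behavior at $\kappa_0=1/2$. Our results concern stationary tabular policies and per-prompt alignment. They do not cover shared parameters or covariance pooled across prompts. The extremal instances use small reward differences, which a fixed stabilizing constant would damp. For very small $\beta$, the covariance in Theorem 3 comes from rare responses and may be expensive to estimate.

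## 7 Conclusion

The alignment of a trained policy can certify its global reward. A guarantee uniform in the group size appears at $\kappa=1/2$. Above a critical level of at most $0.9$, the worst-case gap is an explicit staircase with envelope $1-\kappa$. For rank advantages the two levels coincide, and the whole price curve is known.

## A Complete Proofs

### A.1 Common Tools

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. Let $a_k=a^\pi_{R_k}$, and let $\mu_k,\sigma_k^2$ be the mean and variance of $R_k$. Let $\rho_k$ be its correlation with $S$, taken to be $0$ when undefined. Put $N(X)=G^{-1/2}\mathbb E|P\mathbf X|$, which is a norm on mean-zero functions in $L^2(\pi)$.

Exchangeability and Jensen's inequality give
$$\langle a_X,\psi\rangle=G^{-1/2}\,\mathbb E[u(\mathbf X)\cdot\boldsymbol\psi]\le N(\psi),\qquad\langle a_X,X\rangle=N(X),\qquad\|a_X\|\le1.\tag{3}$$

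Let $\bar X'$ be the mean of $X(o_2),\dots,X(o_G)$. Put $d=X(o)-\bar X'$ and $W=\frac G{G-1}\sum_{i\ge2}(X(o_i)-\bar X')^2$. Then $(P\mathbf X)_1=\frac{G-1}Gd$ and $|P\mathbf X|^2=\frac{G-1}G(d^2+W)$. Hence
$$a_X(o)=\sqrt{G-1}\;\mathbb E\frac d{\sqrt{d^2+W}},\qquad\mathbb EW\le G\operatorname{Var}X.\tag{4}$$

Applying Cauchy–Schwarz to $\sqrt{\operatorname{Var}S}=\sum_kw_k\sigma_k\rho_k$ gives
$$\kappa(\pi)\le\sum_kw_k(\rho_k)_+^2.\tag{5}$$
For $\Delta\in\mathbb R^K$, dropping the terms whose sign opposes the sum similarly gives
$$\Big(\sum_kw_k\Delta_k\Big)^2\le\max\big(w\{\Delta_k>0\},\,w\{\Delta_k<0\}\big)\sum_kw_k\Delta_k^2.\tag{6}$$

For a point mass at $b$, define $L_o=\{k:R_k(o)<R_k(b)\}$, $H_o=\{k:R_k(o)>R_k(b)\}$, and the *margin* $m(o)=w(L_o)-w(H_o)$. By (4), $A(o)=-\sqrt{G-1}\,m(o)$. A point-mass equilibrium thus has $m\ge0$, and its gap is at most $w(H_{o^*})\le\frac12$.

**Lemma 1 (Limits).** *If $\beta_n\to0$ and $\beta_n$-stationary policies $\pi_n$ converge to $\pi$, then $\pi$ is an equilibrium.*

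*Proof.* By (1), $A^{\pi_n}(o)\le\beta_n\log(1/\pi_{\rm ref}(o))$. The map $\pi\mapsto A^\pi$ is polynomial, so we may pass to the limit. ∎

When bounding the price from above, we pass to a subsequence that realizes the limsup and converges to some $\pi$. If $\pi$ is mixed, continuity gives $\kappa(\pi)>\kappa_0$.

**Lemma 2 (Realization).** *Let $\pi$ be a strict equilibrium, and suppose $\pi_{\rm ref}$ conditioned on the support of $\pi$ equals $\pi$. As $\beta\to0$, there are $\beta$-stationary policies $\pi_\beta\propto\pi_{\rm ref}\exp(A^\pi/\beta+o(1))$. In particular, $\pi_\beta\to\pi$.*

*Proof.* For $h\in\mathbb R^{\mathcal O}$, let $\pi^h\propto\pi_{\rm ref}\exp(A^\pi/\beta+h)$. By (1), it suffices to solve $\beta h=A^{\pi^h}-A^\pi$ with $h\to0$.

By strictness, there is $\zeta>0$ such that $\pi^h$ lies within $O(e^{-2\zeta/\beta})$ of the policy proportional to $\pi e^h$, uniformly for $|h|\le1$. Taylor expansion gives
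$$A^{\pi^h}-A^\pi=Jh+E_\beta(h),\qquad|E_\beta(h)|=O(|h|^2+e^{-2\zeta/\beta}),$$
where the matrix $J$ does not depend on $\beta$. For small $\beta>0$, the matrix $\beta I-J$ is invertible, and Cramer's rule bounds its inverse by $O(\beta^{-|\mathcal O|})$. So $h\mapsto(\beta I-J)^{-1}E_\beta(h)$ maps the ball $|h|\le e^{-\zeta/\beta}$ continuously into itself. Brouwer's theorem gives a solution. ∎

### A.2 Proof of Theorem 1

Define
$$\ell_k=1-R_k(o^*)+\mu_k,\qquad\lambda_k=(1+G\sigma_k^2)^{-1/2},\qquad t_k=\frac{a_k(o^*)}{\sqrt{G-1}}\in[-1,1].$$
Then $\sigma_k^2\le\mu_k\le\ell_k$ and $v:=1-\operatorname{Gap}(\pi)=\sum_kw_k\ell_k$.

**Step 1: A Large Gap Requires Large Variances.** For $d\le1$ and $W\ge0$,
$$\frac d{\sqrt{d^2+W}}\ge\frac1{\sqrt{1+W}}-2(1-d).$$
Indeed, for $d>0$ the left side is at least $d/\sqrt{1+W}$, and for $d\le0$ the right side is at most $-1$. By (4) and Jensen's inequality, $t_k\ge\lambda_k-2\ell_k$. Therefore
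$$\sum_kw_k\lambda_k\le2v+\frac{A^\pi(o^*)}{\sqrt{G-1}}.\tag{7}$$
For $G=2$ we have $W=0$, so $\lambda_k$ may be replaced by $1$. Every equilibrium then has gap at most $\frac12$.

**Step 2: Comparison with Population Z-Scores.** Suppose $\sigma_k>0$. Put $Z_k=(R_k-\mu_k)/\sigma_k$ and $\nu_k=\langle a_k,Z_k\rangle=N(R_k)/\sigma_k\in[0,1]$.

The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that, for independent coordinates, $\operatorname{Var}f(\mathbf X)\le\sum_i\mathbb E(f(\mathbf X)-f(\mathbf X^{(i)}))_+^2$. Here $\mathbf X^{(i)}$ has coordinate $i$ resampled. For $f(\mathbf x)=|P\mathbf x|$ on $[0,1]^G$, convexity bounds the $i$th difference by $|u_i(\mathbf X)|$. Thus $\operatorname{Var}|P\mathbf R_k|\le1$.

Since $\mathbb E|P\mathbf R_k|^2=(G-1)\sigma_k^2$ and $\sigma_k^2\le\frac14$, we obtain
$$1-\nu_k^2\le\min\Big(1,\frac5{4G\sigma_k^2}\Big)\le\frac32\lambda_k.\tag{8}$$

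**Step 3: Part (a).** The claim is trivial if $S$ is constant. Otherwise let $Y$ be $S$ standardized to mean $0$ and variance $1$. We show that
$$2(\rho_k)_+^2-1\le\langle a_k,Y\rangle+2\lambda_k.$$
For $\rho_k\le0$, this follows from $\|a_k\|\le1$. For $\rho_k>0$, put $p=\sqrt{1-\rho_k^2}$ and $q=\sqrt{1-\nu_k^2}$. Decomposing $a_k$ and $Y$ along $Z_k$ gives
$$\langle a_k,Y\rangle\ge\nu_k\rho_k-pq\ge1-p^2-q^2-pq.$$
Hence $2\rho_k^2-1-\langle a_k,Y\rangle\le q^2+pq-p^2\le\frac54q^2\le2\lambda_k$ by (8).

Averaging with weights $w_k$ and using (5) and (7),
$$2\kappa(\pi)-1\le\|A^\pi\|+4v+\frac{2A^\pi(o^*)}{\sqrt{G-1}}.$$
Substituting (1) proves the inequality in (a). For a fixed instance, the coefficient of $\beta$ is bounded over all policies, which gives the bound on $\Gamma_G$.

**Step 4: Upper Bound in Part (b).** Point-mass equilibria have $v\ge\frac12$, so consider a mixed equilibrium with $\kappa(\pi)>\kappa_0$. Put $e_k=(\rho_k)_+-\langle a_k,|Y|\rangle\le2$. Since $A^\pi=0$ on the support, (5) gives $\kappa_0\le\sum_kw_ke_k$.

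If $\sigma_k=0$, then $e_k=0$. Otherwise $R_k\ge0$ implies $(\rho_k)_+\le\langle R_k/\sigma_k,|Y|\rangle$. Also $\|Z_k-a_k\|^2\le2(1-\nu_k^2)$. By (8),
$$e_k\le\frac{\mu_k}{\sigma_k}+\|Z_k-a_k\|\le\frac{B_k}{\sqrt G\,\sigma_k},\qquad B_k=\sqrt G\mu_k+2.$$
Together with $e_k\le B_k$, this gives $e_k\le\sqrt2B_k\lambda_k$. Combining that with $e_k\le2$ gives $e_k\le\sqrt{3B_k\lambda_k}$. Cauchy–Schwarz and (7) now yield
$$\kappa_0^2\le6v(\sqrt G\,v+2).$$
Thus $v\ge\min\big(\kappa_0G^{-1/4}/\sqrt{12},\ \kappa_0^2/24\big)$.

**Step 5: Construction for Part (b).** Choose $s\in(0,1)$ with $\frac{(1-s)^2}{2(1+s^2)}>\kappa_0$. For large $G$, set $h=G^{-1/4}\le s$ and $\delta=10h/s$, and use the following rewards.

| | Weight | $b_1$ | $b_2$ | $o^*$ |
|---|---|---|---|---|
| $R_1$ | $1/2$ | $h$ | $0$ | $1$ |
| $R_2$ | $1/2-\delta$ | $0$ | $sh$ | $1$ |
| $R_3$ | $\delta$ | $1-h^2$ | $1$ | $0$ |

Let $\pi$ be uniform on $\{b_1,b_2\}$. On this support $a_2=a_3=-a_1$, so $A^\pi=0$ there. Direct calculation gives $\kappa(\pi)\ge\frac{(1-s)^2}{2(1+s^2)}$.

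For $R_1$ and $R_2$, Chebyshev's inequality gives $W\ge Gs^2h^2/16$ with probability $1-O(1/G)$. Hence $t_1,t_2\le5h/s$. For $R_3$ we have $d\le-\frac12$ and $W\le\frac14$, so $t_3\le-1/\sqrt2$. It follows that $A^\pi(o^*)<0$.

So $\pi$ is a strict equilibrium with gap at least $1-h-2\delta$, and Lemma 2 completes (b).

**Step 6: Upper Bound in Part (c).** Let $y_G=3(4G)^{-1/3}$ and fix $\delta\in(0,\frac14)$. We claim that, uniformly over components and policies,
$$t_k+\frac{\ell_k}{1-\delta}\ge(1-2\delta)y_G-O_\delta(1/G).$$
In (4), $d$ has mean $1-\ell_k$ and variance at most $1/(G-1)$. There are three cases.

- If $\ell_k\ge1-\delta/2$, the left side is at least $\delta/2$.
- If $\delta\le\ell_k<1-\delta/2$, then $\Pr(d\le0)=O_\delta(1/G)$. The left side is at least $\delta-O_\delta(1/G)$.
- If $\ell_k<\delta$, then $\Pr(d<1-2\delta)=O_\delta(1/G)$. Jensen's inequality gives $t_k\ge(1-2\delta)(1+G\ell_k)^{-1/2}-O_\delta(1/G)$. Now apply the AM–GM inequality $y+(Gy)^{-1/2}\ge y_G$ with $y=\ell_k+1/G$.

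At any equilibrium, $\sum_kw_kt_k\le0$. Average the claim, let $G\to\infty$, and then let $\delta\to0$. This gives $v\ge(1-o(1))y_G$.

**Step 7: Construction for Part (c).** Let $n=\lceil(4G)^{1/3}\rceil$, $\delta=\sqrt{n/G}$ and $\eta=1/G$. The responses are $b_1,\dots,b_n,o^*$. For $1\le j\le n$, the component $R_j$ is the indicator of $\{b_j,o^*\}$ and has weight $(1-\delta)/n$. A component $R_0$ of weight $\delta$ equals $1$ on every $b_j$ and $1-\eta$ on $o^*$.

Let $\pi$ be uniform on the $b_j$. By symmetry, $A^\pi=0$ on its support. We have $t_0=-1$. For $j\ge1$ and $M\sim\operatorname{Bin}(G-1,1/n)$, (4) gives
$$t_j\le\mathbb E(1+M)^{-1/2}\le\big(\mathbb E(1+M)^{-1}\big)^{1/2}\le\sqrt{n/G}=\delta.$$
Thus $A^\pi(o^*)<0$.

Finally, multiply $R_1$ by $1-\eta$. This changes no advantage and makes $\kappa(\pi)>0$. The gap is at least $1-\delta-1/n-2\eta=1-(1+o(1))y_G$, and Lemma 2 completes (c). ∎

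### A.3 Proof of Theorem 2

We restrict to the support of $\pi$, where the equilibrium condition is $\sum_kw_ka_k=0$. A common increasing affine map preserves this condition and $\kappa$, so the range $[0,1]$ can be ignored.

Take two responses, equal weights, $R_1=(1,0)$ and $R_2=(0,s)$. Every policy is an equilibrium, and $\kappa\to\frac12$ as $s\downarrow0$. Hence $\kappa_G^*\ge\frac12$ for all $G$.

**Step 1: Groups of Size Two.** For independent $o,o'\sim\pi$, write $\Delta X=X(o)-X(o')$. Then
$$N(X)=\tfrac12\mathbb E|\Delta X|,\qquad\langle a_k,X\rangle=\tfrac12\mathbb E[\operatorname{sgn}(\Delta R_k)\Delta X].$$

Let $\Pi_k$ be the $L^2(\pi)$ projection onto the closed convex cone of nondecreasing functions of $R_k$. As for any such cone, $\langle Y,\Pi_kY\rangle=\|\Pi_kY\|^2$, and the gradient of $\|\Pi_kY\|^2$ is $2\Pi_kY$. Moreover, $\Pi_kY$ equals the mean of $Y$ on each of its level sets, because a small shift of either sign on a level set stays in the cone.

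Let $Y$ maximize $\sum_kw_k\|\Pi_kY\|^2$ over mean-zero unit vectors. Call the maximum $\Lambda$ and put $Y_k=\Pi_kY$. The standardized $S$ has projections of norm at least $(\rho_k)_+$, so $\Lambda\ge\kappa(\pi)$ by (5). Each $Y_k$ has mean zero, and the Lagrange condition reads
$$\sum_kw_kY_k=\Lambda Y.$$

Whenever $\Delta Y_k\ne0$, it has the sign of $\Delta R_k$. Therefore
$$N(Y)+\langle a_k,Y\rangle=\tfrac12\mathbb E\big[|\Delta Y|+\operatorname{sgn}(\Delta R_k)\Delta Y\big]\ge\mathbb E[\operatorname{sgn}(\Delta Y_k)\Delta Y]=2N(Y_k).$$
The last equality follows by conditioning on the level sets of $Y_k$ that contain $o$ and $o'$. Averaging over $k$ and applying the triangle inequality,
$$N(Y)\ge2\sum_kw_kN(Y_k)\ge2\Lambda N(Y).$$
Hence $\kappa(\pi)\le\Lambda\le\frac12$.

**Step 2: Reduction for General Groups.** Assume $\kappa(\pi)>0$, and now let $Y$ be the standardized $S$. Put $r=|\mathbf Y|$, $\gamma=(G-1)/G$ and $y_k=u(\mathbf R_k)\cdot\mathbf Y$. Then $|y_k|\le|P\mathbf Y|\le r$, with $\mathbb E|P\mathbf Y|^2=G-1$ and $\mathbb Er^2=G$.

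Since $(G-1)\sigma_k\rho_k=\mathbb E[|P\mathbf R_k|\,y_k]$, Cauchy–Schwarz gives, for any $\tau\in[0,1]$,
$$(G-1)(\rho_k)_+^2\le\mathbb E(y_k)_+^2\le\mathbb E\big((1-\tau)y_k+\tau r\big)^2.$$
By (3) and the equilibrium condition, every function $\psi$ satisfies
$$\sum_kw_k\mathbb E[ry_k]=\sum_kw_k\mathbb E\big[u(\mathbf R_k)\cdot(r\mathbf Y-\boldsymbol\psi)\big]\le\mathbb E|r\mathbf Y-\boldsymbol\psi|.$$
Set $c=G^{-1}\inf_\psi\mathbb E|r\mathbf Y-\boldsymbol\psi|$. Expanding the square and using (5),
$$\kappa(\pi)\le(1-\tau)^2+\frac{2\tau(1-\tau)c+\tau^2}{\gamma}.$$

**Step 3: Choosing the Test Function.** Write $x_i=Y(o_i)$. For $\psi=Y|Y|$, the $i$th coordinate of $r\mathbf Y-\boldsymbol\psi$ has absolute value $|x_i|(r-|x_i|)\le r^2/4$. Thus $c\le\sqrt G/4$.

For a bound uniform in $G$, let $\widetilde{\mathbb E}[\,\cdot\,]=\mathbb E[x_1^2\,\cdot\,]$. This is an expectation under a probability measure on which $r>0$. Take $\psi$ to be a multiple of $Y\phi(Y)$, and put $U=\phi(x_1)/r$. Cauchy–Schwarz, followed by optimizing the multiple, gives
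$$c^2\le\min_{t\in\mathbb R}\widetilde{\mathbb E}(1-tU)^2=1-\frac{(\widetilde{\mathbb E}U)^2}{\widetilde{\mathbb E}U^2}.$$
Let $q=\widetilde{\mathbb E}[x_1^2/r^2]$, and consider two choices of $\phi$.

- For $\phi(x)=|x|$, we have $0\le U\le1$. So $\widetilde{\mathbb E}U\ge\widetilde{\mathbb E}U^2=q$.
- For $\phi(x)=\sqrt{x^2+G-1}$, conditional Jensen gives $\widetilde{\mathbb E}U\ge1$. Exchangeability gives $\widetilde{\mathbb E}r^{-2}\le1/G$, so $\widetilde{\mathbb E}U^2\le q+\gamma$.

Consequently
$$c^2\le1-\max\Big(q,\frac1{q+\gamma}\Big)\le1-q_\gamma,$$
where $q_\gamma>0$ solves $q_\gamma(q_\gamma+\gamma)=1$. This gives $c\le1/\sqrt3$ for $G=6$, and $c\le(\sqrt5-1)/2$ for all $G$.

With $\tau=\frac13$, Step 2 gives $9\kappa(\pi)\le4+(4c+1)/\gamma$. The last term is bounded as follows.

| $G$ | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|
| Bound on $c$ | $\sqrt3/4$ | $1/2$ | $\sqrt5/4$ | $1/\sqrt3$ | $(\sqrt5-1)/2$ |
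| Bound on $(4c+1)/\gamma$ | $4.099$ | $4$ | $4.046$ | $3.972$ | $4.051$ |

Hence $\kappa_G^*\le0.9$. Taking $\tau=\frac12$ and $G\to\infty$ gives $\limsup\kappa_G^*\le(1+\sqrt5)/4$.

**Step 4: Strict Inequality for $G\ge3$.** Give three responses the probabilities $(\frac{1-p}2,\frac{1-p}2,p)$. Let $h=p^{3/4}$, $X=(-h,h,1)$ and $X'=(h,-h,1)$. These functions have equal variances, and their correlation $\rho$ tends to $1$ as $p\to0$.

In formula (3) for $\langle a_{X'},X\rangle$, groups without the third response contribute $-\Theta(h)$, and the others contribute $O(p)$. Fix $p$ small enough that $\rho>\frac34$ and $\langle a_{X'},X\rangle<0$.

Let $\psi_\epsilon$ maximize $\langle a_X+\epsilon a_{X'},\psi\rangle$ over mean-zero $\psi$ with $N(\psi)=1$, and call the maximum $b_\epsilon$. At $\epsilon=0$ the maximum is $1$. Equality in (3), on a group containing all three responses, forces $\psi_0=(X-\mathbb EX)/N(X)$. This is where we use $G\ge3$. By compactness, $\psi_\epsilon\to\psi_0$.

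For small $\epsilon>0$, it follows that
$$0<b_\epsilon\le1+\epsilon\langle a_{X'},\psi_\epsilon\rangle<1.$$
Also $\psi_\epsilon$ takes three distinct values, so $N$ is differentiable there with gradient $a_{\psi_\epsilon}$. The Lagrange condition is $a_X+\epsilon a_{X'}=b_\epsilon a_{\psi_\epsilon}$.

For every $\eta>0$, the components $X,X',-\eta\psi_\epsilon$ with weights proportional to $1,\epsilon,b_\epsilon$ therefore make $\pi$ an equilibrium. As $\eta\to0$, its alignment tends to
$$\frac{1+2\epsilon\rho+\epsilon^2}{(1+\epsilon+b_\epsilon)(1+\epsilon)}>\frac{1+2\epsilon\rho+\epsilon^2}{2+3\epsilon+\epsilon^2}>\frac12.\qquad∎$$

### A.4 Proof of Theorem 3 and Its Corollaries

Let $\kappa^+=\min\{w(T):w(T)>\kappa_0\}$. The hypothesis of (a) implies $\kappa_0\ge\frac12$.

**Step 1: The Limit Is a Point Mass.** Let $o,o'$ lie in the support of an equilibrium. If $R_k(o)>R_k(o')$, then $a_k(o)>a_k(o')$. Indeed, the integrand in (4) is nondecreasing in $d$, and the inequality is strict when all other group members equal $o'$.

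Since $A(o)=A(o')=0$, neither response is strictly better on every component. Apply (6) to $\Delta_k=R_k(o)-R_k(o')$ and average over independent $o,o'$. This shows that every mixed equilibrium has $\kappa\le1-w_{\min}$. It also has $\kappa\le\kappa_G^*$ by definition. Under the hypothesis of (a), the limit of $\pi_n$ is therefore a point mass at some $b$.

**Step 2: Alignment Measures the Strongest Challengers.** By (1) and continuity of $A$, we have $\pi_n(o)/\pi_n(o')\to0$ whenever $m(o)>m(o')$. Along a subsequence, $\pi_n$ conditioned on $o\ne b$ thus converges to a law $\xi$ supported on minimizers of $m$ over $\mathcal O\setminus\{b\}$.

For every function $X$,
$$\frac{\operatorname{Var}_{\pi_n}X}{1-\pi_n(b)}\to\mathbb E_\xi\big(X(o)-X(b)\big)^2.$$
Writing $\Delta_k=R_k(o)-R_k(b)$, we obtain
$$\kappa(\pi_n)\to\frac{\mathbb E_\xi\big(\sum_kw_k\Delta_k\big)^2}{\mathbb E_\xi\sum_kw_k\Delta_k^2}.\tag{9}$$
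The denominator is positive by Assumption 1.

This limit exceeds $\kappa_0$. By (6) and $m\ge0$, some minimizer $b'$ has $w(L_{b'})>\kappa_0$, hence $w(L_{b'})\ge\kappa^+$. For every $o\ne b$,
$$1-2w(H_o)\ge m(o)\ge m(b')\ge2\kappa^+-1.$$
Thus $S(o)-S(b)\le w(H_o)\le1-\kappa^+$, which is the upper bound in (a).

**Step 3: Matching Instances.** Let $T$ be a proper subset of the components with $w(T)>\max(\kappa_0,\frac12)$. For small $\eta>0$, use these rewards.

| | $b$ | $b'$ | $o^*$ |
|---|---|---|---|
| $k\in T$ | $1$ | $0$ | $1-\eta$ |
| $k\notin T$ | $0$ | $\eta$ | $1$ |

Both challengers have margin $2w(T)-1>0$, so the point mass at $b$ is a strict equilibrium. Lemma 2 gives stationary policies for which $\xi$ is $\pi_{\rm ref}$ conditioned on $\{b',o^*\}$.

As $\eta$ and $\pi_{\rm ref}(o^*)/\pi_{\rm ref}(b')$ tend to $0$, the limit (9) tends to $w(T)>\kappa_0$ and the gap tends to $1-w(T)$. Choosing $w(T)=\kappa^+$ proves (a) when $\kappa^+<1$. When $\kappa^+=1$, Step 2 already gives price zero.

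**Step 4: Parts (b) and (c).** For $\kappa_0\ge\kappa_G^*$, part (a) gives $\Gamma_G(\kappa_0)\le1-\kappa_0$. Taking $K=2$ and $w_1\downarrow\kappa_0$ gives equality.

For $\kappa_0<\kappa_G^*$, take a mixed equilibrium with alignment above $\kappa_0$ and delete the responses outside its support. Add a new response $o^*$, fix a small $\delta>0$, and split each component into two:

- The first copy has weight $(\frac12+\delta)w_k$. It equals $1-\eta+\eta R_k$ on the support and $1-\sqrt\eta$ at $o^*$.
- The second copy has weight $(\frac12-\delta)w_k$. It equals $\eta R_k$ on the support and $1$ at $o^*$.

The alignment and the advantages on the support are unchanged. As $\eta\to0$, (4) gives $A(o^*)\to-2\delta\sqrt{G-1}<0$, and the gap tends to $\frac12-\delta$. Lemma 2 and $\delta\to0$ give $\Gamma_G(\kappa_0)\ge\frac12$. The jump for $G\ge3$ follows from $\kappa_G^*>\frac12$.

Part (c) follows from (b), from $\kappa_2^*=\frac12$, and from the bound of $\frac12$ noted after (7). ∎

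**Proof of Corollary 1.** Sufficiency is Theorem 3(a). Suppose $\kappa_0<1-1/K$. For $K\ge3$, Step 3 with $|T|=K-1$ gives a positive gap. For $K=2$, use the two-response instance at the start of A.3 with small $s$. There $\pi_{\rm ref}$ is stationary for every $\beta$, has alignment above $\kappa_0$, and has positive gap. Equation (2) converts the threshold to $\alpha$. ∎

**Proof of Corollary 2.** The expected rank advantage of $o$ is $\mathbb E_{o'\sim\pi}\operatorname{sgn}(R_k(o)-R_k(o'))$, which is $a_k(o)$ for $G=2$. The stationary policies therefore coincide with those for $G=2$, and Theorem 3(c) gives the price. The comparison with $\Gamma_G$ follows from Theorem 3(b). ∎
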